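# Minimax Rates and Confidence Tubes for Integral Curves from Drifter Tracks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the passive rate for estimating an integral curve improves when each of $n$ independent velocity records is replaced by the whole track of a drifting sensor. The tracks lie on a compact Riemannian manifold of dimension $d$, have $\beta$-Hölder velocities, and may be arbitrarily dependent in time. For a mean field of smoothness $\nu>2$, one record per track gives the minimax rate $n^{-\nu/(2\nu+d-1)}$. For the curve parameterized by time, whole tracks do not improve this rate. For the curve parameterized by arclength they do: the minimax rate becomes $n^{-1/2}$ on surfaces and $n^{-\nu/(2\nu+d-1-2\beta/(1+\beta))}$ when $d\ge3$. We also find both minimax rates under a transversality condition of any order, including a logarithmic factor at the critical order. The lower bounds hide a change of the mean flow in a population of circular eddies. Refitting on random halves of the tracks gives simultaneous confidence tubes with asymptotically exact coverage.

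**Keywords:** Dependent observations; Integral curve; Lagrangian data; Minimax lower bound; Simultaneous confidence tube.

## 1 Introduction

Many flows are measured by instruments that move with them. Ocean drifters, balloons and tracer particles report their own positions and velocities. Pooling these reports gives a mean velocity field, whose integral curves summarize transport. Successive reports from one instrument are strongly dependent, so it is unclear how much information they carry about such a curve.

The North Atlantic study of Chang, Hu and Mostajeran (2026) is an example. It uses 11977 records from 221 buoys and targets an integral curve of the pooled mean velocity, with equal weight for each buoy. Their theory assumes independent errors. It gives the passive rate $n^{-2/(d+3)}$ and reaches the parametric rate by choosing new measurement locations. They leave dependence along tracks open and make no coverage claim for the drifter analysis.

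We take the tracks themselves as the observations. Let $\xi_1,\dots,\xi_n$ be independent copies of a random curve $\xi:[0,1]\to\mathcal M$. For an independent uniform time $U$, put
$$
X=\xi(U),\qquad Y=\dot\xi(U),\qquad V(z)=\mathbb E(Y\mid X=z).\tag{1.1}
$$
A single record $(X,Y)$ then follows the regression model $Y=V(X)+\varepsilon$ of Chang et al. We ask two questions.

- **Q1:** How far can the passive rate be improved by observing whole tracks?
- **Q2:** Can a simultaneous confidence tube be calibrated without modeling the dependence along a track?

For independent records, Koltchinskii, Sakhanenko and Cai (2007) derive the limit law of the kernel plug-in curve, and Sakhanenko (2011) proves minimax bounds. A recent preprint (arXiv:2612.15854) treats joint inference for several curves from point measurements. Our linearization of the curve error follows Koltchinskii et al. and Chang et al.

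Continuous observation is known to reduce the variance of kernel density estimators (Castellana and Leadbetter, 1986; Sköld and Hössjer, 1999). Divol et al. (2024) obtain minimax rates for the stationary measure of a diffusion on a manifold. Closest to our problem, Mena, Kuchibhotla and Wasserman (2025) estimate the flow of a conditional mean velocity for straight paths with independent endpoints, at rates faster than those of ordinary regression. Yi, Balakrishnan and Mena (2026) find minimax rates for a velocity field from particles that follow it exactly. In our model the tracks have no prescribed shape or equation of motion.

To answer Q1, we prove matching upper and lower bounds. The answer depends on whether the timing of the curve is part of the target. A buoy may run beside the curve at the wrong speed for its entire life, so errors along the curve need not average out. Errors across the curve are limited by kinematics, because a buoy with a large transverse velocity soon leaves the neighborhood. On a surface the transverse errors also cancel to a signed count of crossings, and passive data attain the parametric rate.

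To answer Q2, we refit the curve after deleting each track with probability one half. The resulting tube requires no covariance estimate.

Section 2 states the model, Sections 3 and 4 answer Q1 and Q2, and Section 5 discusses limitations. All proofs are in Appendices A–C.

## 2 Model and geometry

Let $\mathcal M$ be a known smooth, compact, connected Riemannian manifold without boundary, with dimension $d\ge2$ and distance $\rho$. We embed it isometrically in a Euclidean space with norm $|\cdot|$. Write $p$ for the density of $X$ with respect to volume, and call $J=pV$ the mean current. For $v\in T_z\mathcal M$, let $v^\perp$ be its component orthogonal to $V(z)$.

Fix $x_0\in\mathcal M$, $T>0$ and $c_{\rm nr}>0$. We consider two targets, indexed by $k\in\{0,1\}$:
$$
\dot x^k(t)=\frac{V}{|V|^k}\bigl(x^k(t)\bigr),\qquad x^k(0)=x_0,\qquad 0\le t\le T_k,\tag{2.1}
$$
with $T_0=T$ and $T_1=c_{\rm nr}T$. The *trajectory* $x^0$ is the target of Chang et al. The *route* $x^1$ follows the same path at unit speed.

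**Assumption 2.1.** For fixed $\nu>2$, $p_*>0$ and $M$, we have $p\ge p_*$ and $\|p\|_{C^\nu},\|V\|_{C^\nu}\le M$. Moreover, $\rho(x^0(s),x^0(t))\ge c_{\rm nr}|s-t|$ on $[0,T]$.

**Assumption 2.2.** For fixed $0<\beta\le1$ and $L>0$, almost surely $|\dot\xi(u)|\le L$ and $|\dot\xi(u)-\dot\xi(u')|\le L|u-u'|^\beta$ for all $u,u'$.

**Assumption 2.3.** For fixed $0\le a\le d-1$ and $A>1$, almost surely $\mathbb P(|Y^\perp|\le t\mid X)\le At^a$ for all $t>0$.

Assumption 2.1 consists of the smoothness and nonreturn conditions of Chang et al. It implies $|V|\ge c_{\rm nr}$ along the trajectory, so the route is well defined. Assumption 2.2 is the only condition linking different times, and $\beta=1$ means bounded acceleration. Assumption 2.3 limits how often a track runs parallel to the mean flow. It is void when $a=0$, and it holds with $a=d-1$ when $Y$ has a bounded conditional density.

Let $\mathcal P$ be the class of track laws satisfying these assumptions. Lower bounds require that its constants leave room for perturbation. Call $P_\circ\in\mathcal P$ *regular* if:

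- its density $p_\circ$ and field $V_\circ$ are $C^\infty$;
- it satisfies Assumption 2.1 with strictly better values of $p_*$, $M$ and $c_{\rm nr}$;
- it satisfies Assumption 2.3 with some $A_\circ<A$ when $|Y^\perp|$ is replaced by the distance from $Y$ to any line through the origin of $T_X\mathcal M$.

For suitable constants, regular laws exist on every $\mathcal M$. Take geodesic tracks whose initial position and velocity have a smooth, compactly supported density depending only on speed. Then add a small smooth bump near a short nonzero vector at $x_0$.

*Notation.* We write $d_\infty$ for the supremum of $\rho$ over $[0,T_k]$ and $\|\cdot\|_2$ for the $L^2(P)$ norm. Constants $c,C>0$ may depend on the geometry, the class, the kernel and $P_\circ$, but not on $n$ or the bandwidth. Put
$$
\kappa=\frac{\beta}{1+\beta}\in(0,\tfrac12],\qquad b=(a+2k)\kappa .
$$

## 3 Minimax rates for Q1

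### 3.1 Curve estimation

Fix finitely many charts $\zeta_j$ mapping open sets $O_j$ onto $\mathbb R^d$, with volume densities $\theta_j$. Let $(\chi_j)$ be a smooth partition of unity with compact supports in the $O_j$. Choose a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$.

Track $i$ contributes a scalar and a tangent vector at $z$:
$$
S_i(z)=\sum_j\frac{\chi_j(z)}{\theta_j(z)}\int_0^1K_h\bigl(\zeta_jz-\zeta_j\xi_i(u)\bigr)\Bigl(1,\ (d\zeta_j)_z^{-1}(\zeta_j\circ\xi_i)'(u)\Bigr)\,du.\tag{3.1}
$$
The integrand is zero when $\xi_i(u)\notin O_j$. Set $(\widehat p,\widehat J)=n^{-1}\sum_iS_i$. The estimates $\widehat x^0$ and $\widehat x^1$ are the integral curves from $x_0$ of
$$
\frac{\widehat J}{\max(\widehat p,\ p_*/2)}\qquad\text{and}\qquad\frac{\widehat J}{\max(|\widehat J|,\ p_*c_{\rm nr}/2)}.\tag{3.2}
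$$

To first order, an error $\Delta=(\Delta_p,\Delta_J)$ in $(p,J)$ acts on the curve through
$$
G_\Delta(t)=
\begin{cases}
\displaystyle\int_0^t\frac{\Delta_J-V\Delta_p}{p}\bigl(x^0(s)\bigr)\,ds,&k=0,\\[2mm]
\displaystyle\int_0^t\frac{\Delta_J^\perp}{|J|}\bigl(x^1(s)\bigr)\,ds,&k=1.
\end{cases}\tag{3.3}
$$
The integrals are taken in the ambient space. We call $f_i=G_{S_i}$ the influence of track $i$.

### 3.2 Convergence rate

Define
$$
I(h)=\begin{cases}h^{b-1},&b<1,\\ \log(1/h),&b=1,\ a>0,\\ 1,&\text{otherwise},\end{cases}
\qquad
\tau_h^2=\begin{cases}1,&(d,k)=(2,1),\\ h^{2-d}I(h),&\text{otherwise}.\end{cases}
$$
We will show that $\tau_h^2$ bounds the order of the variance of $f_i$. Let $h_n$ solve $nh^{2\nu}=\tau_h^2$, and put $\epsilon_n=h_n^\nu$. For the route on a surface, $\epsilon_n=n^{-1/2}$. In all other cases,
$$
\epsilon_n\asymp\begin{cases}n^{-\nu/(2\nu+d-1-b)},&b<1,\\ (\log n/n)^{\nu/(2\nu+d-2)},&b=1,\ a>0,\\ n^{-\nu/(2\nu+d-2)},&\text{otherwise}.\end{cases}\tag{3.4}
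$$

**Theorem 3.1 (Upper bound).** *Let $k\in\{0,1\}$ and $h=h_n$. For all large $n$,*
$$
\sup_{P\in\mathcal P}\mathbb E_P\,d_\infty(\widehat x^k,x^k)\le C\epsilon_n .
$$

The exponent $\kappa$ has a kinematic meaning. A track can remain in a tube of width $h$ only if its transverse speed is $O(h^\kappa)$. Faster tracks pass through the tube, and Assumption 2.2 limits how often they can return.

### 3.3 Lower bound

**Theorem 3.2 (Lower bound).** *Let $k\in\{0,1\}$, and suppose that $\mathcal P$ contains a regular law. For all large $n$,*
$$
\inf_{\widetilde x}\sup_{P\in\mathcal P}\mathbb E_P\,d_\infty(\widetilde x,x^k)\ge c\epsilon_n,
$$
*where the infimum is over all estimators based on the $n$ complete tracks. If $\alpha<1/2$ and a random radius $\widetilde R$ satisfies $\inf_{P\in\mathcal P}\mathbb P_P\{d_\infty(\widetilde x,x^k)\le\widetilde R\}\ge1-\alpha$, then $\sup_{P\in\mathcal P}\mathbb E_P\widetilde R\ge c_\alpha\epsilon_n$.*

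For the route in dimension $d\ge3$, the least favorable tracks are circles of radius $r$ and speed of order $r^\kappa$, lying in planes transverse to the flow. A slight spatial preference for one sense of rotation creates a mean current across the curve and leaves $p$ unchanged. This is the mechanism of the magnetization current in electrodynamics. The smallest circles dominate when $b<1$ and the largest when $b>1$. At the critical order all dyadic radii contribute equally, which produces the logarithm. A surface has no transverse plane, which explains its exceptional rate.

The next result connects these rates with discretely recorded data.

**Theorem 3.3 (Finitely many records).** *Suppose that position and velocity are recorded at $m\ge1$ independent uniform times on each track. Replace the integral in (3.1) by the average over these times, and take $h=\max\{h_n,(nm)^{-1/(2\nu+d-1)}\}$. For all large $n$, uniformly in $m$,*
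$$
\sup_{P\in\mathcal P}\mathbb E_P\,d_\infty(\widehat x^k,x^k)\le C\bigl\{\epsilon_n+(nm)^{-\nu/(2\nu+d-1)}\bigr\}.
$$
*If $m=1$ and $\mathcal P$ contains a regular law, the minimax risk has order $n^{-\nu/(2\nu+d-1)}$ for both targets.*

Thus $n^{1/(2\nu)}$ records per buoy suffice for the parametric route rate on a surface. Table 1 collects the results without transversality. Its first row is the passive rate of Chang et al., with their kernel order two replaced by $\nu$.

**Table 1.** The value $d_{\rm eff}$ for which the minimax risk has order $n^{-\nu/(2\nu+d_{\rm eff})}$ when $a=0$.

| Data from each buoy | Trajectory | Route, $d=2$ | Route, $d\ge3$ |
|---|---|---|---|
| One record | $d-1$ | $1$ | $d-1$ |
| Track, general $\beta$ | $d-1$ | $0$ | $d-1-2\beta/(1+\beta)$ |
| Track, $\beta=1/2$ | $d-1$ | $0$ | $d-5/3$ |
| Track, $\beta=1$ | $d-1$ | $0$ | $d-2$ |

Transversality also improves the trajectory rate. For example, $d=3$, $\beta=1$ and $a=2$ give the exact order $(\log n/n)^{\nu/(2\nu+1)}$.

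## 4 Simultaneous confidence tubes for Q2

Resampling whole tracks preserves the dependence within each one. We use random subsamples in the manner of Hartigan (1969).

**Algorithm 1. Curve estimation and half-sample tube**

1. Compute $S_1,\dots,S_n$ and integrate (3.2) to obtain $\widehat x^k$.
2. Draw independent uniform signs $e_i$. Integrate (3.2) with $n^{-1}\sum_i(1+e_i)S_i$ in place of $(\widehat p,\widehat J)$ to obtain $\widehat x^{k\#}$.
3. Let $R_n$ be the $(1-\alpha)$-quantile of $d_\infty(\widehat x^{k\#},\widehat x^k)$ given the data.
4. Return the tube $\mathcal T_n(t)=\{z:\rho(z,\widehat x^k(t))\le R_n\}$.

**Theorem 4.1 (Simultaneous coverage).** *Fix $P\in\mathcal P$, $k\in\{0,1\}$ and $0<\alpha<1$. Let $h=n^{-\lambda}$ with $0<\lambda<1/(d+2)$, and suppose that*
$$
nh^{2\nu}/\tau_h^2\to0,\qquad \liminf_n\ \tau_h^{-2}\sup_t\mathbb E|f_1(t)|^2>0.\tag{4.1}
$$
*Then $R_n=O_{\mathbb P}(\tau_h/\sqrt n)$ and*
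$$
\mathbb P\{x^k(t)\in\mathcal T_n(t)\text{ for all }t\le T_k\}\to1-\alpha .
$$

For the route on a surface, the variance condition follows from a simple geometric one. Say that a track *crosses once* if $\xi(u)=x^1(r)$ for exactly one pair $(r,u)\in[0,T_1]\times[0,1]$, this pair is interior, and $\dot\xi(u)^\perp\ne0$.

**Corollary 4.2.** *Let $d=2$, $k=1$ and $1/(2\nu)<\lambda<1/4$. If a track crosses once with positive probability, then the tube has asymptotic coverage $1-\alpha$ and radius $O_{\mathbb P}(n^{-1/2})$.*

In this case the procedure uses neither $\beta$ nor $a$, and undersmoothing costs nothing in rate.

## 5 Discussion

On a surface, $n$ passive tracks locate the mean route to the same order that Chang et al. obtain from $n$ actively placed measurements. They do not give the same accuracy for travel times. Under every transversality order considered here, the trajectory rate remains slower than $n^{-1/2}$.

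The model assumes independent tracks, exact positions and an almost sure Hölder bound. The field (1.1) is the pooled mean velocity of the instruments, which can differ from the Eulerian mean of the fluid (Davis, 1991). Coverage is proved for each fixed law, and its finite-sample accuracy is not studied here. We also do not claim that Theorem 3.3 is sharp for intermediate $m$, since interpolation between records may help.

## Appendix A. Proofs of the upper bounds

Write $y=x^k$, and let $f$ be the influence of a generic track $\xi$. Uniformly over $\mathcal P$, the curve $y$ has a bounded second derivative and satisfies $|y_s-y_t|\ge c|s-t|$. The bandwidth is small throughout.

### A.1 Linearization

Let $W$ be the field (3.2) formed from $(p,J)$, extended near $\mathcal M$ by nearest-point projection. For a continuous $G$, let $\mathcal LG$ be the solution $e$ of
$$
e(t)=\int_0^tDW(y_s)e(s)\,ds+G(t).
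$$
The operator $\mathcal L$ is linear, injective and uniformly bounded in the supremum norm.

**Lemma A.1.** *Let $y_\Delta$ be the integral curve of (3.2) formed from $(p,J)+\Delta$. If $\|\Delta\|_{C^1}$ is below a fixed constant, then*
$$
\|y_\Delta-y-\mathcal LG_\Delta\|_\infty\le C\bigl(\|\Delta\|_{C^1}\|G_\Delta\|_\infty+\|\Delta\|_\infty^2\bigr).
$$

*Proof.* Let $W_\Delta$ be the perturbed field and $e=y_\Delta-y$. The field $W$ is Lipschitz and $\|W_\Delta-W\|_\infty\le C\|\Delta\|_\infty$, so Gronwall's inequality gives $\|e\|_\infty\le C\|\Delta\|_\infty$. Both curves therefore stay in a neighborhood of $y$ where the truncations are inactive.

There $W$ has bounded second derivatives, and the derivative of $W_\Delta-W$ is $O(\|\Delta\|_{C^1})$. Expanding $J/p$ or $J/|J|$ gives $(W_\Delta-W)(y_t)=\dot G_\Delta(t)+O(\|\Delta\|_\infty^2)$. Hence
$$
\dot e=DW(y)e+\dot G_\Delta+O\bigl(\|\Delta\|_{C^1}|e|+\|\Delta\|_\infty^2\bigr).
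$$
Integration and Gronwall's inequality give $\|e\|_\infty\le C(\|G_\Delta\|_\infty+\|\Delta\|_\infty^2)$. Substituting this into the remainder proves the lemma. ∎

Put $\widehat\Delta=(\widehat p,\widehat J)-(p,J)$. The expectation of the $j$th integral in (3.1) is, in coordinates, the convolution of $K_h$ with $\theta_j(p,J)$. Hence $\|\mathbb E\widehat\Delta\|_{C^l}\le Ch^{\nu-l}$ for $l=0,1$.

Derivatives of $S_i$ of order $l$ are bounded by $Ch^{-d-l}$. By Jensen's inequality in $u$, their second moments are at most $Ch^{-d-2l}$. Suppose $nh^d\ge\log n$. Bernstein's inequality on a polynomially fine net then gives, with probability at least $1-1/n$,
$$
\|\widehat\Delta\|_{C^l}\le Ch^{-l}\delta_n\quad(l=0,1),\qquad \delta_n=h^\nu+\sqrt{\frac{\log n}{nh^d}}.\tag{A.1}
$$

The map $G$ is linear and $G_{(p,J)}=0$, so
$$
G_{\widehat\Delta}=\frac1n\sum_if_i,\qquad\|\mathbb Ef\|_\infty\le Ch^\nu.\tag{A.2}
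$$
On the kernel's support, the vector in (3.1) equals $\dot\xi(u)+O(h)$. Also, $V/|V|$ is Lipschitz near $y$. Therefore
$$
|\dot f(t)|\le Ch^{-d}\int_0^1\mathbf 1\{|\xi(u)-y_t|\le C_0h\}\bigl(|\dot\xi(u)^\perp|+h\bigr)^k\,du.\tag{A.3}
$$
Since $y$ spends time $O(h)$ in any ball of radius $C_0h$, we have $\|\dot f\|_\infty\le Ch^{-d}$ and $\|f\|_\infty\le Ch^{1-d}$.

### A.2 The influence of one track

The following bound uses the argument behind the one-dimensional Sard theorem.

**Lemma A.2.** *Let $g\in C^1[0,1]$ satisfy $|g'|\le L'$ and $|g'(u)-g'(u')|\le L'|u-u'|^\beta$. For every $r>0$,*
$$
\int_0^1\mathbf 1\{|g|\le r\}\,|g'|^{1/\kappa}\,du\le4(L')^{1/\beta}r .
$$

*Proof.* Since $1/\kappa=1+1/\beta$, the area formula writes the left side as
$$
\int_{-r}^r\sum_{u:\,g(u)=z}|g'(u)|^{1/\beta}\,dz.
$$
Let $u_1<\dots<u_q$ lie in one level set. By Rolle's theorem, $g'$ vanishes in each $(u_i,u_{i+1})$. Hence $|g'(u_i)|^{1/\beta}\le(L')^{1/\beta}(u_{i+1}-u_i)$ for $i<q$. The last term is at most $(L')^{1/\beta}$, so the sum over any level set is at most $2(L')^{1/\beta}$. ∎

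Let $\Lambda(z,r)$ be the length of $\xi$ inside the ball $B=\{|\cdot-z|\le r\}$. The Cauchy–Schwarz and Jensen inequalities give
$$
\Lambda(z,r)^2\le\int\mathbf 1_B(\xi)\,du\ \Bigl(\int\mathbf 1_B(\xi)|\dot\xi|^{1/\kappa}du\Bigr)^{2\kappa}.
$$
Apply Lemma A.2 to each coordinate of $\xi-z$, and use $\mathbb P(X\in B)\le Cr^d$. This yields
$$
\|\Lambda(z,r)\|_2\le Cr^{\kappa+d/2}.\tag{A.4}
$$

**Lemma A.3.** *For all $s,t\in[0,T_k]$, we have $\|f(t)-f(s)\|_2\le C\tau_h|t-s|^\kappa$.*

*Proof.* By the triangle inequality, we may assume that $\ell=t-s$ is positive and below a small fixed constant.

**The case $(d,k)\ne(2,1)$.** Let $\mathcal N$ be the $C_0h$-neighborhood of the arc $y([s,t])$ in $\mathcal M$. Put $\omega(u)=\max(|\dot\xi(u)^\perp|,h^\kappa)$. We first show that every track satisfies
$$
\int_0^1\mathbf 1_{\mathcal N}(\xi)\,\omega^{1/\kappa}\,du\le Ch.\tag{A.5}
$$

Let $v_0=\dot y_s/|\dot y_s|$. The short arc can be parameterized by the coordinate $\langle\cdot,v_0\rangle$. Call this parameterization $\Gamma$, and extend it by tangent lines beyond its ends. The map $\phi(z)=z-\Gamma(\langle z,v_0\rangle)$ vanishes on the arc and has a bounded Lipschitz derivative.

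At a point $y_r$ of the arc, $D\phi(y_r)v$ differs from $v$ by a multiple of $\dot y_r$. Its norm is therefore at least the distance from $v$ to $\mathbb RV(y_r)$. It follows that whenever $\xi(u)\in\mathcal N$,
$$
|\phi(\xi(u))|\le Ch,\qquad|\dot\xi(u)^\perp|\le|(\phi\circ\xi)'(u)|+Ch .
$$
Lemma A.2, applied to the coordinates of $\phi\circ\xi$, proves (A.5).

Next put $\gamma=1/\kappa-2k\ge0$. If $\gamma>0$, Assumption 2.3 and the identity $a-\gamma=(b-1)/\kappa$ give
$$
\mathbb E\bigl[\omega(U)^{-\gamma}\mid X\bigr]\le1+\gamma A\int_{h^\kappa}^1v^{a-\gamma-1}\,dv\le CI(h).
$$
The final bound is trivial if $\gamma=0$. Since $\mathbb P(X\in\mathcal N)\le Ch^{d-1}(\ell+h)$, Cauchy–Schwarz and (A.5) yield
$$
\mathbb E\Bigl(\int\mathbf 1_{\mathcal N}(\xi)\,\omega^k\,du\Bigr)^2\le Ch\,\mathbb E\int\mathbf 1_{\mathcal N}(\xi)\,\omega^{-\gamma}\,du\le Ch^d(\ell+h)I(h).
$$
By (A.3), $|f(t)-f(s)|\le Ch^{-d}\min(\ell,h)\int\mathbf 1_{\mathcal N}(\xi)\omega^kdu$. Hence $\mathbb E|f(t)-f(s)|^2\le Ch^{2-d}I(h)\ell$. This suffices because $\kappa\le1/2$.

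**The case $(d,k)=(2,1)$.** Equations (A.3) and (A.4) give $\|\dot f(r)\|_2\le Ch^{\kappa-1}$, which settles $\ell\le h$.

Suppose $\ell>h$, and fix a chart for which $\chi_j$ does not vanish identically on the arc. The arc then lies in a fixed compact part of $O_j$. Write
$$
z(r)=\zeta_jy_r,\qquad w(u)=\zeta_j\xi(u),\qquad\Theta(r,u)=z(r)-w(u).
$$
Let $\mathbf n_j$ be the unit normal to $y$ that is positively oriented in this chart. The area form is $\theta_j\det$, so the chart's contribution to $f(t)-f(s)$ is
$$
\int_s^t\frac{\chi_j\mathbf n_j}{|J|}(y_r)\,dN(r),\qquad N(r')=\int_s^{r'}\!\!\int_0^1K_h(\Theta)\det(\dot z,\dot w)\,du\,dr.\tag{A.6}
$$
The weight in (A.6) is bounded and Lipschitz. After integration by parts, it suffices to prove $\|N(r')\|_2\le C\ell^\kappa$ for each $r'\in[s,t]$.

The variable $N$ is a smoothed signed crossing number. We reduce it to boundary terms by the Poincaré homotopy formula. Put $H(v)=\int_0^1\lambda K_h(\lambda v)\,d\lambda$. Then $2H+v\cdot\nabla H=K_h$ and $|H(v)|\le C(h+|v|)^{-2}$. Differentiation and the identity $\dot z\det(\Theta,\dot w)+\dot w\det(\dot z,\Theta)=\Theta\det(\dot z,\dot w)$ give
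$$
K_h(\Theta)\det(\dot z,\dot w)=\partial_u\bigl[H(\Theta)\det(\Theta,\dot z)\bigr]+\partial_r\bigl[H(\Theta)\det(\Theta,\dot w)\bigr].\tag{A.7}
$$

Choose a smooth cutoff $0\le\psi\le1$ equal to one within distance $h$ of $z([s,t])$, supported within distance $C\ell$ of $z(s)$, and satisfying $|\nabla\psi|\le C/\ell$. Put $\Psi(u)=\psi(w(u))$, extended by zero outside the chart. Multiplying (A.7) by $\Psi$ and integrating gives
$$
N(r')=\bigl[\Psi\,\Omega(w)\bigr]_{u=0}^{u=1}-\int_0^1\Psi'\,\Omega(w)\,du+\Bigl[\int_0^1\Psi\,H(\Theta)\det(\Theta,\dot w)\,du\Bigr]_{r=s}^{r=r'},\tag{A.8}
$$
where $\Omega(v)=\int_s^{r'}H(z(r)-v)\det(z(r)-v,\dot z(r))\,dr$.

The function $\Omega$ is uniformly bounded. To see this, let $r_*$ minimize $|z(r)-v|$ on $[s,r']$, with minimum $\delta$. Then $|z(r)-v|\ge c(\delta+|r-r_*|)$. By Taylor's formula, the determinant has modulus at most $C(\delta+|r-r_*|^2)$. Thus
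$$
|\Omega(v)|\le C\int_0^\ell\frac{\delta+\sigma^2}{(\delta+\sigma)^2}\,d\sigma\le C.
$$

We have $\sup\Psi\le\int\Psi+\int|\Psi'|$. Jensen's inequality gives $\|\int\Psi\|_2\le C\ell$, and (A.4) gives $\|\int|\Psi'|\|_2\le C\ell^\kappa$. The first two terms of (A.8) therefore have $L^2$ norm at most $C\ell^\kappa$.

Each of the two remaining integrals is bounded by $C\sum_\varrho\varrho^{-1}\Lambda(y_r,C\varrho)$, where $\varrho$ runs over $h,2h,4h,\dots$ up to $C\ell$. By (A.4), its $L^2$ norm is at most $C\sum_\varrho\varrho^\kappa\le C\ell^\kappa$. ∎

### A.3 Proof of Theorem 3.1 and the upper bound in Theorem 3.3

Put $Z_n=(\tau_h\sqrt n)^{-1}\sum_i(f_i-\mathbb Ef)$. Since $\tau_h^2\ge h^{2-d}$, each normalized summand is bounded by $C(nh^d)^{-1/2}$. By Bernstein's inequality and Lemma A.3, the largest increment of $Z_n$ over the $2^l$ dyadic intervals of level $l$ has expectation at most
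$$
C\bigl\{2^{-l\kappa}\sqrt{l+1}+(l+1)(nh^d)^{-1/2}\bigr\}.
$$
Sum over levels up to $2^l\asymp n^2$, and use $\|\dot f\|_\infty\le Ch^{-d}$ below that scale. Whenever $nh^d\ge\log n$, this gives
$$
\mathbb E\sup_{|s-t|\le\delta}|Z_n(t)-Z_n(s)|\le C\bigl\{\delta^{\kappa/2}+(\log n)^2(nh^d)^{-1/2}\bigr\}.\tag{A.9}
$$

At $h=h_n$ we have $(nh^d)^{-1/2}\le h^{\nu-1}$, and $h$ decreases polynomially in $n$. Since $Z_n(0)=0$, it follows that $\mathbb E\|Z_n\|_\infty\le C$. By (A.2), $\mathbb E\|G_{\widehat\Delta}\|_\infty\le Ch^\nu$.

Moreover, $\delta_n\le Ch^{\nu-1}\sqrt{\log n}$. Because $\nu>2$, this implies $\delta_n/h\to0$ and $\delta_n^2=o(h^\nu)$. On the event (A.1), Lemma A.1 bounds the loss by $C(\|G_{\widehat\Delta}\|_\infty+h^\nu)$. The complementary event contributes at most $C/n$. This proves Theorem 3.1.

With $m$ records, (A.1), (A.2) and the deterministic bounds on $f$ are unchanged. Given the track, an increment of the new influence has mean $f(t)-f(s)$. With $\ell=|t-s|$, its expected conditional variance is at most
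$$
Cm^{-1}h^{-2d}\min(\ell,h)^2\,h^{d-1}(\ell+h)\le Cm^{-1}h^{1-d}\ell .
$$
Lemma A.3 therefore holds with $\tau_h^2+h^{1-d}/m$ in place of $\tau_h^2$. At the stated bandwidth this quantity is at most $2nh^{2\nu}$, and $h\ge h_n$ still decreases polynomially. The preceding argument gives risk $O(h^\nu)$. ∎

## Appendix B. Proofs of the lower bounds

Let $P_\circ$ be regular. By the flow-box theorem, there are smooth coordinates on a neighborhood of a cube $[-5r_0,5r_0]^d$, with $r_0\le1$, in which $x_0=0$ and $V_\circ=\mathbf e_d$. In these coordinates we take $p$ and $J$ relative to Lebesgue measure. This multiplies both by a fixed smooth positive function and leaves $V=J/p$ unchanged. Call $\{t\mathbf e_d:|t|\le r_0/2\}$ the *axis*.

Fix three smooth functions:

- a probability density $q$, supported in $[-3r_0,3r_0]^d$ and equal to $q_0>0$ on $[-2r_0,2r_0]^d$;
- a bump $\psi_0$, supported in $[-1/2,1/2]$ and equal to one on $[-1/4,1/4]$;
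- a profile $\psi_1$, supported in $[-2r_0,2r_0]$ and equal to one on $[-r_0,r_0]$, with $\int\psi_1=0$.

A small constant $\eta>0$ is chosen last. The constants $c,C$ below do not depend on it. In Sections B.1–B.3 we take $(d,k)\ne(2,1)$ and $h=h_n$.

### B.1 Two populations of eddies

Let $o(\omega)=(\cos\omega,\sin\omega,0,\dots,0)$. For $r\le r_0$, let $Q_r$ be the law of the track
$$
\xi(u)=s+r\,o\bigl(\omega_0+\sigma c_0r^{\kappa-1}u\bigr).
$$
Here the center $s\sim q$, the uniform phase $\omega_0$ and the uniform sign $\sigma$ are independent. The coordinate speed is $c_0r^\kappa$. Since $\kappa(1+\beta)=\beta$,
$$
|\dot\xi(u)-\dot\xi(u')|\le c_0r^\kappa\min\bigl(2,\ c_0r^{\kappa-1}|u-u'|\bigr)\le2c_0^{1+\beta}|u-u'|^\beta
$$
in coordinates. A small fixed $c_0\le r_0$ therefore ensures Assumption 2.2 for every $r$.

Take $\mathcal R=\{h\}$ if $a=0$ or $d=2$. Otherwise take $\mathcal R=\{2^lh:l\ge0,\ 2^lh\le r_0\}$. Define
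$$
\pi_r=\eta r^{a\kappa},\qquad\Sigma=\sum_{r\in\mathcal R}r^{b-1},\qquad\vartheta_r=\frac{h^\nu r^{k\kappa-1}}{\Sigma}.
$$
In every case $\sum_r\pi_r\le C\eta$, $\Sigma\asymp I(h)$ and $\vartheta_r\le Ch^{\nu-1}$. Direct substitution gives
$$
\sum_r\pi_r\vartheta_rr^{k\kappa}=\eta h^\nu,\qquad\sum_r\pi_r\vartheta_r^2\,r=\frac{\eta h^{2\nu}}{\Sigma}.\tag{B.1}
$$

For $d\ge3$, put
$$
\varphi_r(s,\sigma)=\Bigl(\frac{\sigma s_2}{r}\Bigr)^k\,\psi_0\Bigl(\frac{\sqrt{s_1^2+s_2^2}-r}{h}\Bigr)\,\psi_1(s_d)\prod_{2<l<d}\psi_0\Bigl(\frac{s_l}{h}\Bigr).
$$
For $d=2$ and $k=0$, put $\varphi_h(s,\sigma)=\psi_0(s_1/(4h))\psi_1(s_2)$.

In both cases the support in $s$ lies in $[-2r_0,2r_0]^d$ and has volume at most $Crh^{d-2}$. Derivatives of order $l\ge0$ are bounded by $C_lh^{-l}$. The mean of $\varphi_r$ is zero because $\int\psi_1=0$. For large $n$, we may therefore define a law $Q_r'$ by reweighting $(s,\sigma)$ with $1+\vartheta_r\varphi_r\in[1/2,2]$. The two hypotheses are
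$$
P_0=\Bigl(1-\sum_r\pi_r\Bigr)P_\circ+\sum_r\pi_rQ_r,\qquad P_1=\Bigl(1-\sum_r\pi_r\Bigr)P_\circ+\sum_r\pi_rQ_r' .
$$
Convexity of the Kullback–Leibler divergence, its chi-square upper bound and (B.1) give
$$
n\,\mathrm{KL}(P_1,P_0)\le Cn\sum_r\pi_r\vartheta_r^2\,rh^{d-2}\le C\eta\,\frac{nh^{2\nu+d-2}}{I(h)}=C\eta.\tag{B.2}
$$

### B.2 Mean fields and membership in the class

At any time, the phase $\omega$ of an eddy is uniform and independent of $(s,\sigma)$. Under $Q_r$ the current is zero by symmetry in $\sigma$. The position density is an average of translates of $q$. Hence $V_0$ is a positive multiple of $V_\circ$, and the curve under $P_0$ starts along the axis.

Averaging over uniform $\omega$ and $\sigma$ gives
$$
\begin{aligned}
(p_1-p_0)(z)&=q_0\sum_r\pi_r\vartheta_r\,\mathbb E\,\varphi_r(z-ro(\omega),\sigma),\\
(J_1-J_0)(z)&=c_0q_0\sum_r\pi_r\vartheta_rr^\kappa\,\mathbb E\bigl[\varphi_r(z-ro(\omega),\sigma)\,\sigma o'(\omega)\bigr].
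\end{aligned}\tag{B.3}
$$
By parity in $\sigma$, the second line vanishes if $k=0$ and the first vanishes if $k=1$. For $z$ on the axis, $\varphi_r(z-ro(\omega),\sigma)=(-\sigma\sin\omega)^k$. Since $\mathbb E[-\sin\omega\ o'(\omega)]=\mathbf e_1/2$, equation (B.1) shows that on the axis
$$
p_1-p_0=q_0\eta h^\nu\quad(k=0),\qquad J_1-J_0=\tfrac12c_0q_0\eta h^\nu\,\mathbf e_1\quad(k=1).\tag{B.4}
$$

*Assumption 2.1.* By (B.1), derivatives of order $l$ of (B.3) are bounded by $C_l\eta h^{\nu-l}$. Interpolation bounds their $C^\nu$ norms by $C\eta$. Thus both $(p_i,V_i)$ lie within $C\eta$ of $(p_\circ,V_\circ)$ in $C^\nu$, and the density and norm bounds hold for small $\eta$.

The trajectories and their velocities also lie within $C\eta$ of those of $P_\circ$. Let $c_\circ>c_{\rm nr}$ be the nonreturn constant of $P_\circ$. Two points at time lag $\ell$ on a perturbed trajectory have distance at least
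$$
\max\{(c_\circ-C\eta-C\ell)\ell,\ c_\circ\ell-C\eta\}\ge(c_\circ-C\sqrt\eta)\,\ell .
$$
This exceeds $c_{\rm nr}\ell$ for small $\eta$.

*Assumption 2.3.* Only $a>0$ needs checking. The component $P_\circ$ contributes at most $A_\circ t^a$ to the conditional probability. Under each eddy law, position and phase have a uniformly bounded joint density.

If $d\ge3$, eddy velocities lie in the span of $\mathbf e_1,\mathbf e_2$, while $V_i$ is within $C\eta$ of $\mathbf e_d$. Thus $|Y^\perp|\ge cr^\kappa$, and the eddies contribute at most
$$
C\sum_{r:\,cr^\kappa\le t}\pi_r\le C\eta t^a.
$$
If $d=2$ and $k=0$, then $V_i$ is parallel to $\mathbf e_2$ and $|Y^\perp|\ge ch^\kappa|\sin\omega|$. The contribution is at most $C\eta h^{a\kappa}\min(1,t/h^\kappa)\le C\eta t^a$, because $a\le1$. Hence $P_0,P_1\in\mathcal P$ for small $\eta$.

### B.3 Separation

Let $W_i$ be the coordinate field in (2.1) under $P_i$, and let $y_i$ be its curve. These fields are uniformly Lipschitz on the cube. For a fixed small $t_0\le T_k$, both curves stay in $[-r_0/2,r_0/2]^d$ up to time $t_0$, and $y_0$ stays on the axis.

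By (B.4), one coordinate of $W_1-W_0$ has constant sign and modulus at least $c\eta h^\nu$ on the axis. It is the last coordinate if $k=0$ and the first if $k=1$. Subtracting the two integral equations, as in Kacewicz (2017), gives
$$
c\eta h^\nu t_0\le\Bigl|\int_0^{t_0}(W_1-W_0)(y_0(t))\,dt\Bigr|\le(1+Ct_0)\sup_{t\le t_0}|y_1(t)-y_0(t)| .
$$
Thus $D=d_\infty(y_0,y_1)\ge c\eta\epsilon_n$.

By (B.2) and Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two samples is at most $C\sqrt\eta$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) bounds the sum of the two risks below by $D(1-\mathrm{TV})$.

A tube with coverage $1-\alpha$ under both laws contains both curves with $P_0$-probability at least $1-2\alpha-\mathrm{TV}$. On that event $\widetilde R\ge D/2$. Taking $\eta$ small proves Theorem 3.2 when $(d,k)\ne(2,1)$.

### B.4 The route on a surface, and single records

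Replace the eddies by the straight tracks $\xi(u)=s+\sigma c_0(u-\tfrac12)\mathbf e_1$, with total weight $\eta$. Under $P_0$, take $s\sim q$ and an independent uniform sign $\sigma$. The transverse speed of these tracks is bounded below, so they contribute at most $C\eta t^a$ in Assumption 2.3.

*The route on a surface.* Under $P_1$, give $\sigma$ mean $n^{-1/2}$. Then $n\,\mathrm{KL}(P_1,P_0)\le C\eta$, the density $p$ is unchanged, and
$$
(J_1-J_0)(z)=\eta n^{-1/2}c_0\,\mathbf e_1\int_{-1/2}^{1/2}q(z-c_0u\mathbf e_1)\,du .
$$
This has $C^\nu$ norm at most $C\eta$ and equals $\eta n^{-1/2}c_0q_0\mathbf e_1$ on the axis. The membership and separation arguments above complete the proof of Theorem 3.2.

*Single records.* Let $d$ and $k$ be arbitrary, take $h=n^{-1/(2\nu+d-1)}$, and put
$$
\varphi(s)=\psi_0\Bigl(\frac{s_1-c_0/2}{h}\Bigr)\psi_1(s_d)\prod_{1<l<d}\psi_0\Bigl(\frac{s_l}{h}\Bigr).
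$$
Under $P_1$, reweight $(s,\sigma)$ by $1+\sigma^kh^\nu\partial_1\varphi(s)$. Integration along the track shows that the density of $X$ given $\sigma$ changes by $\sigma^kq_0c_0^{-1}h^\nu\Phi$, where
$$
\Phi(z)=\varphi(z+\tfrac12c_0\mathbf e_1)-\varphi(z-\tfrac12c_0\mathbf e_1).
$$
The support of $\Phi$ has volume $O(h^{d-1})$, and the unperturbed density of this component equals $q_0$ there. The divergence between the laws of $n$ single records is therefore at most $C\eta nh^{2\nu+d-1}=C\eta$.

If $k=0$, only $p$ changes, by $\eta q_0c_0^{-1}h^\nu\Phi$. If $k=1$, only $J$ changes, by $\eta q_0h^\nu\Phi\,\mathbf e_1$. We have $\|h^\nu\Phi\|_{C^\nu}\le C$, and $\Phi=1$ on the axis. The same membership and separation arguments give risk at least $ch^\nu$. This completes the proof of Theorem 3.3. ∎

## Appendix C. Proofs for the confidence tubes

**Proof of Theorem 4.1.** The bandwidth conditions and $\tau_h^2\ge h^{2-d}$ imply
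$$
\delta_n/h\to0,\qquad h^\nu+\delta_n^2=o(\tau_h/\sqrt n),\qquad(\log n)^2(nh^d)^{-1/2}\to0 .
$$
Put $Z_n^\#=(\tau_h\sqrt n)^{-1}\sum_ie_i(f_i-\mathbb Ef)$. Its summands have the same norms as those of $Z_n$, so (A.9) holds for it unconditionally. The variables $(1+e_i)S_i$ are independent with mean $\mathbb ES_1$, so (A.1) also holds for the refit. Lemma A.1 and (A.2) then give, in the supremum norm,
$$
\frac{\sqrt n}{\tau_h}(\widehat x^k-x^k)=\mathcal LZ_n+o_{\mathbb P}(1),\qquad\frac{\sqrt n}{\tau_h}(\widehat x^{k\#}-\widehat x^k)=\mathcal LZ_n^\#+o_{\mathbb P}(1).\tag{C.1}
$$
Geodesic and Euclidean distances have ratio tending to one at short range, so (C.1) also describes $d_\infty$.

Let $Z_n^{\#\#}$ use a second, independent set of signs. The three processes are tight by (A.9). They are uncorrelated and share one covariance function, which is bounded and equicontinuous by Lemma A.3. Every subsequence therefore has a further subsequence along which this covariance converges uniformly.

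The summands tend uniformly to zero. Along the further subsequence, Lindeberg's theorem gives joint convergence to three independent copies of a continuous centered Gaussian process $Z$. By (4.1), $Z$ is not identically zero, and neither is $\mathcal LZ$.

The law of the supremum of a bounded Gaussian sequence has no atom except possibly at the left end of its support (Tsirelson, 1975). For the norm of a centered Gaussian element of a separable Banach space, that end is zero. It carries no mass unless the element vanishes almost surely. Hence $\|\mathcal LZ\|_\infty$ has a continuous distribution function $F$.

Let $\widehat F_n$ be the conditional distribution function of $\sqrt n\,d_\infty(\widehat x^{k\#},\widehat x^k)/\tau_h$. Following Hoeffding (1952), the two sets of signs give $\mathbb E\widehat F_n(r)\to F(r)$ and $\mathbb E\widehat F_n(r)^2\to F(r)^2$. Monotonicity and the continuity of $F$ then imply $\sup_r|\widehat F_n(r)-F(r)|\to0$ in probability.

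It follows that $\sqrt nR_n/\tau_h$ is tight and that $F(\sqrt nR_n/\tau_h)\to1-\alpha$ in probability. Meanwhile, $F(\sqrt n\,d_\infty(\widehat x^k,x^k)/\tau_h)$ converges to the uniform law. Coverage therefore tends to $1-\alpha$ along the further subsequence. The original subsequence was arbitrary, so both conclusions hold along the full sequence. ∎

**Proof of Corollary 4.2.** Here $\tau_h=1$ and $nh^{2\nu}\to0$. Suppose a track crosses once, at $(r,u)$. By compactness, only a small neighborhood of this pair contributes to $f(T_1)$ when $h$ is small.

On that neighborhood, the map $\Theta$ in (A.6) is a $C^1$ diffeomorphism with Jacobian $-\det(\dot z,\dot w)$. After a change of variables, the contribution of chart $j$ tends to $\chi_j\mathbf n_j\operatorname{sign}\det(\dot z,\dot w)/|J|$, evaluated at the crossing. The unit vector $\mathbf n_j\operatorname{sign}\det(\dot z,\dot w)$ does not depend on the chart. Hence $|f(T_1)|\to1/|J(x^1(r))|\ge c$.

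Fatou's lemma gives the variance condition in (4.1), and Theorem 4.1 applies. ∎
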